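\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Exact Asymptotic Minimax Risk for Sharp Mediation Bounds with a Many-Valued Mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiducial inference has recently been applied to the sharp bounds on natural effects that hold when the exposure and the mediator are randomized but cross-world independence is not assumed. That work treats a binary mediator. We determine how far the method can be improved when the mediator has $k$ levels. The outcome is binary, each arm has $n$ observations, and the ratio of control to exposed mediator probabilities is at most a fixed, known $B>1$. Put $\tau=2k^{-1}(n\log k/B)^{1/2}$. As $k\to\infty$, uniformly in $n$, the minimax absolute error for either bound on the cross-world mean is asymptotic to $1/(1+\cosh\tau)$ if $\tau\le1.5434\ldots$, and to $0.4477\ldots/\tau$ otherwise. The bounds can therefore be estimated consistently exactly when $n\gg k^2/\log k$. For $n\gg k$, we also find the asymptotic worst-case risk of the fiducial median. It vanishes only when $n\gg k^2$, and it then exceeds the minimax risk by a factor asymptotic to $2.52\ldots\sqrt{\log k}$.
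\end{abstract}

\noindent{\bf keywords:} Fiducial Inference, Functions of Exponential Type, Mediation Analysis, Minimax Lower Bound, Partial Identification

\section{Introduction}

Fiducial inference \citep{fisher,hannig} turns a sample into a distribution on the parameter space without the use of a prior. \citet{cui} carried this idea over to partially identified causal models. They draw random sets of cell probabilities from the multinomial model of \citet{lawrence} and optimize the estimand over each set. For binary variables, their Bernstein--von Mises theorem calibrates the resulting intervals wherever the sharp bound is differentiable.

One of their two main examples is mediation analysis without cross-world independence. The sharp bounds in this setting are due to \citet{robins}, and \citet{miles} extended them to polytomous mediators. Mediators are often scores or vectors with many possible values, and the fiducial construction applies to them without change. It is then natural to ask how accurate it is, and how much better any other method could be. We know of no minimax theory for these bounds.

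The closest results concern other nonsmooth functionals of many parameters. Polynomial approximation and moment matching were developed for such problems by \citet{lepski}, \citet{cai} and \citet{valiant}. \citet{jiao} found the minimax rate for the $L_1$ distance between discrete distributions, up to constant factors. \citet{wu} found the risk for the support size, up to constant factors in the exponent. \citet{cai} obtained a sharp constant for the mean absolute value of bounded Gaussian means, but only a rate for unbounded means. In causal inference, \citet{zeng} studied point-identified effects with many covariate levels.

In this paper, we solve the mediation problem including the constant. The setting is a binary outcome and a mediator with $k\to\infty$ levels under a fixed overlap condition. First, we prove a lower bound, in closed form and for all sample sizes, on the error of every estimator and the length of every confidence interval for a sharp bound. Second, we construct an estimator that attains it. Third, we compute the worst-case risk of the fiducial median when $n\gg k$. The comparison shows that for $n\gg k^2$ the fiducial method needs asymptotically $6.35\ldots\log k$ times as many observations as the best method for the same worst-case error.

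Several ingredients come from earlier work. Our least favorable laws reduce the problem to counting a support, and the function $\cos\sqrt{y^2-a^2}$ used below is a limiting form of the Chebyshev polynomials of \citet{wu}. Laguerre expansions were used in lower bounds for Poisson mixtures by \citet{polyanskiy}. Approximation of Cauchy kernels by entire functions is classical \citep{achieser}. The constant is obtained by replacing polynomials with band-limited functions of the \emph{square root} of a Poisson mean. In that scale, the variance of unbiased estimation and the indistinguishability of priors have the same critical bandwidth, $2\sqrt{\log k}$.

Section~\ref{sec:frame} describes the model and the fiducial procedure. Section~\ref{sec:theory} states the main theorems, and Section~\ref{sec:construct} gives the estimator and the least favorable priors. Section~\ref{sec:discuss} discusses limitations. All proofs are in the Supplementary Material.

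\section{The fiducial framework for a many-valued mediator}\label{sec:frame}

\subsection{Preliminaries}

Let $E\in\{0,1\}$ be an exposure, $M\in\{1,\ldots,k\}$ a mediator and $Y\in\{0,1\}$ an outcome. The potential variables $M_e$ and $Y_{e,m}$ satisfy $M=M_E$ and $Y=Y_{E,M}$. We observe $n$ independent copies of $(M,Y)$ in each arm, and the two arms are independent. Write $q_{emy}=P(M=m,Y=y\mid E=e)$ and
\[
p_m=q_{0m0}+q_{0m1},\qquad r_m=q_{1m0}+q_{1m1},\qquad s_m=q_{1m1},\qquad \mu_m=s_m/r_m .
\]
The estimand is the cross-world mean $\psi=P(Y_{1,M_0}=1)$. The next two conditions are Assumptions 3 and 4 of \citet{cui}.

\begin{assumption}[Randomized exposure]\label{a1}
$E$ is independent of the collection of all potential variables.
\end{assumption}
\begin{assumption}[Randomized mediator]\label{a2}
$Y_{e,m}\indep M_e\mid E=e$ for all $e,m$.
\end{assumption}

The following form of the bounds is known \citep{robins,miles}.

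\begin{proposition}\label{prop}
Every $\mathbf q$ is compatible with Assumptions~\ref{a1} and \ref{a2}. The largest compatible value of $\psi$ is
\[
U(\mathbf q)=\sum_{m=1}^k\min(p_m,\mu_m),
\]
where $\mu_m=1$ if $r_m=0$.
\end{proposition}

Exchanging the two values of $Y$ turns the upper bound into one minus the lower bound, so it suffices to study $U$. We fix a known overlap constant $B>1$ and define
\[
\mathcal Q_k=\{\mathbf q:\ p_m\le Br_m\text{ for all }m\},\qquad
R(k,n)=\inf_{\widehat U}\sup_{\mathbf q\in\mathcal Q_k}\mathbb E|\widehat U-U(\mathbf q)|.
\]
Estimators may be randomized.

\subsection{The fiducial distribution of the bound}

Given the cell counts $n_{emy}$, draw $(V_e^*,(V^*_{emy})_{m,y})$ from Dirichlet$(1,(n_{emy})_{m,y})$, independently for $e=0,1$. Let $\mathcal S$ be the set of laws $\mathbf q'$ with $q'_{emy}\ge V^*_{emy}$ for all $e,m,y$. By Proposition~\ref{prop}, the sampler of \citet{cui} accepts every draw, and their optimization over latent strata returns
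\[
u^*=\sup_{\mathbf q'\in\mathcal S}U(\mathbf q').
\]
Their point estimator $\widehat U_{\rm fid}$ is the median of $u^*$ given the data. Their upper confidence limit, both for $U$ and for $\psi$, is a fixed quantile of $u^*$.

\section{Minimax theorems}\label{sec:theory}

Let $\tau_*=1.5434\ldots$ be the positive solution of $\tau\tanh(\tau/2)=1$. It maximizes $\tau/(1+\cosh\tau)$, and the maximum is $\kappa=0.4477\ldots$. Define
\[
\Psi(\tau)=\begin{cases}1/(1+\cosh\tau),&0\le\tau\le\tau_*,\\ \kappa/\tau,&\tau\ge\tau_*.\end{cases}
\]

\begin{theorem}\label{thm:minimax}
Fix $B>1$ and put $\tau=2k^{-1}\sqrt{n\log k/B}$. As $k\to\infty$, uniformly in $n\ge1$:
\begin{enumerate}
\item $R(k,n)=\{1+o(1)\}\Psi(\tau)$.
\item Some estimator satisfies $\sup_{\mathbf q\in\mathcal Q_k}\mathbb E\{|\widehat U-U|-\Psi(\tau)\}_+=o(\Psi(\tau))$. Hence, for fixed $\varepsilon>0$, the worst-case coverage of $\widehat U\pm(1+\varepsilon)\Psi(\tau)$ tends to one.
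\item For fixed $\varepsilon\in(0,1)$, every interval for $U$ whose length never exceeds $2(1-\varepsilon)\Psi(\tau)$ has worst-case coverage at most $1/2+o(1)$.
\end{enumerate}
\end{theorem}

Thus $R(k,n)\to0$ if and only if $n\log k/k^2\to\infty$. If instead $n\log k/k^2\to0$, no estimator is asymptotically better than the constant $1/2$.

To describe the fiducial procedure, let
\begin{equation}\label{eq:H}
H(x)=\frac4\pi\int_0^1e^{-4x^2v^2}\sqrt{1-v^2}\,dv .
\end{equation}
This function decreases from $H(0)=1$, and $H(x)\sim1/(\sqrt\pi\,x)$ as $x\to\infty$.

\begin{theorem}\label{thm:fid}
Fix $B>1$, let $k\to\infty$ and $n/k\to\infty$, and put $x=k^{-1}\sqrt{n/B}$.
\begin{enumerate}
\item $\sup_{\mathbf q\in\mathcal Q_k}\mathbb E|\widehat U_{\rm fid}-U|=\{1+o(1)\}H(x)$.
\item There are populations satisfying Assumptions~\ref{a1} and \ref{a2}, with $\mathbf q\in\mathcal Q_k$ and $\psi=U=1$, in which the quantile of $u^*$ at any fixed level in $(0,1)$ equals $1-\{1+o_P(1)\}H(x)$.
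\end{enumerate}
\end{theorem}

In the populations of part 2, the coverage of the fiducial interval tends to zero although the acceptance rate is one. If $k\ll n\ll k^2$, the interval shrinks to the point $0$ while the truth is $1$. There is no conflict with the theorem of \citet{cui}, which keeps $k$ fixed and assumes differentiability.

For $n\gg k^2$, the fiducial and minimax risks are respectively asymptotic to
\[
\frac{k}{\sqrt\pi}\sqrt{\frac Bn}\qquad\text{and}\qquad\frac{\kappa k}{2}\sqrt{\frac{B}{n\log k}} .
\]
Their ratio is $2\sqrt{\log k}/(\kappa\sqrt\pi)=2.52\ldots\sqrt{\log k}$. Its square is the factor $6.35\ldots\log k$ in sample size mentioned in the introduction.

\begin{remark}
The natural direct and indirect effects are $\psi-P(Y=1\mid E=0)$ and $P(Y=1\mid E=1)-\psi$. Sample means have error $O(n^{-1/2})$, which is $o(\Psi(\tau))$ when $n,k\to\infty$. In that case Theorem~\ref{thm:minimax} also holds for the sharp bounds on these effects.
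\end{remark}

\begin{remark}
The bounds need far more data than the effect that they replace. Under cross-world independence, $\psi=\sum_mp_m\mu_m$. On $\mathcal Q_k$, its empirical plug-in estimator has error at most $\|\widehat p-p\|_1+B\|\widehat r-r\|_1+B\|\widehat s-s\|_1$, whose expectation is $O(\sqrt{k/n})$. So $n\gg k$ suffices with that assumption, and dropping it almost squares the required sample size.
\end{remark}

\section{The estimator and the least favorable priors}\label{sec:construct}

\subsection{Band-limited estimation}

Let $\mathcal B_\sigma$ be the class of bounded continuous real functions on $\mathbb R$ whose distributional Fourier transform is supported in $[-\sigma,\sigma]$. By the Paley--Wiener--Schwartz theorem, an entire function with polynomial growth on $\mathbb R$ has spectrum in $[-\sigma,\sigma]$ exactly when its exponential type is at most $\sigma$. Each $h\in\mathcal B_\sigma$ is entire and satisfies \citep[Chapters 6 and 11]{boas}
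\begin{equation}\label{eq:bern}
|h(z)|\le\|h\|_\infty e^{\sigma|\operatorname{Im}z|},\qquad \|h'\|_\infty\le\sigma\|h\|_\infty .
\end{equation}
Put $F_a(y)=(a^2-y^2)_+/a$ and $D(a)=a\Psi(a)$.

\begin{lemma}\label{lm:approx}
The function $D$ is concave and nondecreasing. For each $a>0$, there is an even $h_a\in\mathcal B_1$ with $\|F_a-h_a\|_\infty\le D(a)$ and with $\|h_a'\|_\infty$ bounded by an absolute constant.
\end{lemma}

\begin{lemma}\label{lm:unbiased}
Let $h\in\mathcal B_\sigma$ be even, and write $h(\sqrt\theta)=\sum_jc_j\theta^j$. Define
\[
T(x)=\sum_{j=0}^xc_j\,x(x-1)\cdots(x-j+1).
\]
If $X\sim\Poi(\theta)$ with $\theta\ge0$, then, for an absolute constant $C$,
\[
\mathbb ET(X)=h(\sqrt\theta),\qquad \Var T(X)\le C\|h'\|_\infty^2(1+\sigma)^3e^{\sigma^2/4}.
\]
\end{lemma}

Algorithm~\ref{alg} combines these lemmas. Its bandwidth keeps the variance of the sum just below the squared bias.

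\begin{algorithm}[h]
\caption{A band-limited estimator of the upper bound\label{alg}}
\KwIn{The two samples, $B$, and $\delta\in(0,1/4]$}
If $\tau<\delta$, return $1/2$\;
Compute the frequencies $\widehat p$ from arm 0 and $\widehat r$ from the first $\lceil\delta n\rceil$ observations of arm 1. Set $\widetilde p_m=\min(\widehat p_m,B\widehat r_m)$\;
Set $n'=(1-2\delta)n$ and draw $N\sim\Poi(n')$. Let $X_m$ count the events $(M,Y)=(m,1)$ among the next $N$ observations of arm 1. If too few remain, return $0$\;
Set $\sigma=2\sqrt{(1-\delta)\log k}$. For $\widetilde p_m>0$, put $a_m=\sigma\sqrt{n'\widehat r_m\widetilde p_m}$, and let $T_m$ be the statistic of Lemma~\ref{lm:unbiased} for $u\mapsto h_{a_m}(\sigma u)$\;
\Return $\sum_{m:\widetilde p_m>0}\widetilde p_m\{1-T_m(X_m)/a_m\}$, clipped to $[0,1]$\;
\end{algorithm}

\subsection{Least favorable priors}

The next lemma gives priors that differ substantially in their mass at zero but have almost the same Poisson mixture. The exponent $\sigma^2/4$ matches the one in Lemma~\ref{lm:unbiased}.

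\begin{lemma}\label{lm:prior}
Fix $\delta\in(0,1/4]$. For $a\in(0,\tau_*]$ and $\sigma\ge1$, there are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[a^2/\sigma^2,\infty)$ such that:
\begin{enumerate}
\item $\nu_0(\{0\})\ge2/(1+\cosh a)$ and $\nu_1(\{0\})=0$;
\item their $j$th moments are bounded by constants depending only on $j$ and $\delta$;
\item the mixtures $Q_i=\int\Poi(\theta)\,d\nu_i(\theta)$ satisfy
\[
\sum_{x\ge0}\{Q_0(x)-Q_1(x)\}^2\le4e^{-(1-\delta)^2\sigma^2/4}.
\]
\end{enumerate}
\end{lemma}

The proof of Theorem~\ref{thm:minimax} applies this lemma with $a=\min(\tau,\tau_*)$. For $\tau\le\tau_*$, the least favorable control distribution is nearly uniform. For larger $\tau$, it gives $k-1$ levels probability of order $(n\log k)^{-1/2}$ and puts the remaining mass on the last level. This change explains the two branches of $\Psi$.

\section{Discussion}\label{sec:discuss}

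With a binary outcome and fixed overlap, sharp mediation bounds require a sample size of order $k^2/\log k$ for any fixed error below $1/2$. The fiducial procedure needs order $k^2$. Theorems~\ref{thm:minimax} and \ref{thm:fid} give the gap with its constant.

These are worst-case statements as $k\to\infty$. The least favorable laws have outcome probabilities near zero at many mediator levels, and a particular application may be much easier. We have not bounded the $o(1)$ terms explicitly or studied Algorithm~\ref{alg} numerically. The exact risk with a continuous outcome, or with a confounder affected by the exposure, remains open.

\begin{thebibliography}{99}
\bibitem[Achieser(1956)]{achieser} Achieser, N. I. (1956), \textit{Theory of Approximation}, Ungar.
\bibitem[Boas(1954)]{boas} Boas, R. P. (1954), \textit{Entire Functions}, Academic Press.
\bibitem[Cai and Low(2011)]{cai} Cai, T. T. and Low, M. G. (2011), ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \textit{Annals of Statistics}, 39, 1012--1041.
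\bibitem[Cui and Hannig(2025)]{cui} Cui, Y. and Hannig, J. (2025), ``A generalized fiducial framework for partially identified treatment effects,'' arXiv preprint.
\bibitem[Fisher(1930)]{fisher} Fisher, R. A. (1930), ``Inverse probability,'' \textit{Proceedings of the Cambridge Philosophical Society}, 26, 528--535.
\bibitem[Hannig et al.(2016)]{hannig} Hannig, J., Iyer, H., Lai, R. C., and Lee, T. C. (2016), ``Generalized fiducial inference: a review and new results,'' \textit{Journal of the American Statistical Association}, 111, 1346--1361.
\bibitem[Jiao et al.(2018)]{jiao} Jiao, J., Han, Y., and Weissman, T. (2018), ``Minimax estimation of the $L_1$ distance,'' \textit{IEEE Transactions on Information Theory}, 64, 6672--6706.
\bibitem[Lawrence et al.(2024)]{lawrence} Lawrence, E. C., Murph, A. C., Vander Wiel, S. A., and Liu, C. (2024), ``A new method for multinomial inference using Dempster--Shafer theory,'' arXiv:2410.05512.
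\bibitem[Lepski et al.(1999)]{lepski} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), ``On estimation of the $L_r$ norm of a regression function,'' \textit{Probability Theory and Related Fields}, 113, 221--253.
\bibitem[Miles et al.(2017)]{miles} Miles, C., Kanki, P., Meloni, S., and Tchetgen Tchetgen, E. (2017), ``On partial identification of the natural indirect effect,'' \textit{Journal of Causal Inference}, 5, 20160004.
\bibitem[Polyanskiy and Wu(2021)]{polyanskiy} Polyanskiy, Y. and Wu, Y. (2021), ``Sharp regret bounds for empirical Bayes and compound decision problems,'' arXiv:2109.03943.
\bibitem[Robins and Richardson(2010)]{robins} Robins, J. M. and Richardson, T. S. (2010), ``Alternative graphical causal models and the identification of direct effects,'' in \textit{Causality and Psychopathology}, Oxford University Press, 103--158.
\bibitem[Szeg\H{o}(1975)]{szego} Szeg\H{o}, G. (1975), \textit{Orthogonal Polynomials}, 4th ed., American Mathematical Society.
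\bibitem[Valiant and Valiant(2011)]{valiant} Valiant, G. and Valiant, P. (2011), ``The power of linear estimators,'' in \textit{Proceedings of FOCS}, 403--412.
\bibitem[Wu and Yang(2019)]{wu} Wu, Y. and Yang, P. (2019), ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \textit{Annals of Statistics}, 47, 857--883.
\bibitem[Zeng et al.(2024)]{zeng} Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024), ``Causal inference with high-dimensional discrete covariates,'' arXiv:2405.00118.
\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proof of Proposition~\ref{prop} and a stability bound}

\begin{proof}
The assumptions give $P(M_0=m)=p_m$ and, if $r_m>0$, $P(Y_{1,m}=1)=\mu_m$. Hence $\psi=\sum_mP(M_0=m,Y_{1,m}=1)\le U$.

For attainment, draw $M_0$ from $p$. Choose $Y_{1,m}$ with mean $\mu_m$ so that the events $\{M_0=m\}$ and $\{Y_{1,m}=1\}$ are nested. Draw $M_1$ from $r$ and each $Y_{0,m}$ with mean $q_{0m1}/p_m$, taken to be zero if $p_m=0$. Make these last draws and $E$ independent of each other and of the earlier ones. Both assumptions hold, the observed law is $\mathbf q$, and $\psi=U$.
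\end{proof}

We will also use a stability bound. For $s\ge0$ and $r,r'>0$,
\begin{equation}\label{eq:scale}
|\min(p,s/r')-\min(p,s/r)|\le p\,|r'-r|/\max(r,r').
\end{equation}
Consequently, for $\mathbf q\in\mathcal Q_k$ and any nonnegative vectors $p',r',s'$,
\begin{equation}\label{eq:stab}
\Big|\sum_m\min(p'_m,s'_m/r'_m)-\sum_{m:p_m>0}\min(p_m,s'_m/r_m)\Big|\le\|p'-p\|_1+B\|r'-r\|_1 .
\end{equation}
If $r'_m=0$, the ratio may be given any nonnegative value, because $p_m\le Br_m=B|r'_m-r_m|$.

\section{Proof of Lemma~\ref{lm:approx}}

\begin{proof}
For $a=2x\le\tau_*$, we have $D(a)=x/\cosh^2x$. Its second derivative in $x$ is
\[
\{-4\tanh x+x(6\tanh^2x-2)\}/\cosh^2x ,
\]
which is nonpositive because $x\tanh x\le1/2$. Since $D'(\tau_*)=0$ and $D=\kappa$ afterwards, $D$ is concave and nondecreasing.

We construct $h_a$ in three ranges. Note that $4/9<\kappa$, and write $v=a^2-y^2$. The function $\cosh\sqrt v$ is even in $y$, belongs to $\mathcal B_1$, and has absolute value at most one for $|y|\ge a$. It is convex in $v\ge0$.

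\emph{The range $a\le2$.} Put $d=a/(1+\cosh a)\le D(a)$ and $h_a=d\cosh\sqrt v$. On $0\le v\le a^2$, the error $d\cosh\sqrt v-v/a$ is convex. Its derivative at $v=a^2$ is $\{a\tanh(a/2)-2\}/(2a)\le0$. It therefore decreases from $d$ to $-d$. For $|y|\ge a$, the error is also at most $d$ in absolute value.

\emph{The range $2<a\le5$.} First let $a\le3.2$. Put $c=8/9$ and $h_a=(c/a)\cosh\sqrt v$. We claim that $|c\cosh\sqrt v-v|\le c$ on $[0,a^2]$. The lower inequality is $x\le\frac23\cosh x$ with $x=\sqrt v/2$, which holds because $\max_xx/\cosh x=0.6627\ldots$. By convexity, the upper inequality need only be checked at the endpoints. It is an equality at $v=0$. At $v=a^2$, it follows from
\[
(\cosh a-1)/a^2\le(\cosh3.2-1)/3.2^2=1.102\ldots<9/8 .
\]
So the error is at most $c/a\le4/9$. For $a_0=3.2<a\le5$, use $F_a(y)=(a/a_0)F_{a_0}(a_0y/a)$ and rescale $h_{a_0}$ in the same way. The type does not increase, and the error is at most $5c/a_0^2<4/9$.

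\emph{The range $a>5$.} Put
\[
t=y-a,\quad b=1-\frac1a,\quad S=\sin1,\quad \ell(y)=\frac{y+a}{2a},\quad w(y)=\frac{1+\sin(y/a)}2 .
\]
Then $F_a(y)=\ell(y)|y-a|+\ell(-y)|y+a|$. On the real line, $w\ge0$ and $w(y)+w(-y)=1$. For $u>0$, define
\[
c_u=\frac{\ell(a+iu)e^{-bu}}{2w(a+iu)},\qquad
e_u(y)=\frac{w(y)}2\Big\{c_ue^{-ibt}\frac{t+iu}{t-iu}+\overline{c_u}\,e^{ibt}\frac{t-iu}{t+iu}\Big\}.
\]
Both $e_u$ and $\ell(y)t^2/(t^2+u^2)$ are real on $\mathbb R$ and have residue $iu\,\ell(a+iu)/2$ at $t=iu$. Their only other possible pole is the conjugate one. Hence
\[
g_u(y)=\ell(y)\frac{t^2}{t^2+u^2}-e_u(y)
\]
is entire, has polynomial growth on $\mathbb R$, and has exponential type at most $b+1/a=1$. Direct calculation gives
\[
2|w(a+iu)|=\cosh(u/a)+S,\qquad|\ell(a+iu)|\le1+\frac{u^2}{8a^2}\le\frac{\cosh(u/a)+S}{1+S}.
\]
Thus $|e_u(y)|\le w(y)e^{-bu}/(1+S)$ for real $y$.

Let $g=(2/\pi)\int_0^\infty g_u\,du$. The integral of $|g_u(y)|$ is bounded by a polynomial in $|y|$, so Fubini's theorem shows that $g$ has spectrum in $[-1,1]$. Since $(2/\pi)\int_0^\infty t^2/(t^2+u^2)\,du=|t|$,
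\[
\big|\ell(y)|y-a|-g(y)\big|\le\frac{2w(y)}{\pi b(1+S)} .
\]
Therefore $h_a(y)=g(y)+g(-y)$ is even, belongs to $\mathcal B_1$, and satisfies
\[
\|F_a-h_a\|_\infty\le\frac2{\pi(4/5)(1+\sin1)}=0.432\ldots<\frac49 .
\]

Finally, fix a Schwartz function $\phi$ whose Fourier transform equals one near $[-1,1]$. Then $h_a'=F_a'*\phi+(h_a-F_a)*\phi'$. The bound on $h'_a$ follows from $|F_a'|\le2$ and $|h_a-F_a|\le\kappa$.
\end{proof}

\section{Proof of Lemma~\ref{lm:unbiased}}

\begin{proof}
Write $A(\theta)=h(\sqrt\theta)$. By \eqref{eq:bern}, $|c_j|\le\|h\|_\infty\sigma^{2j}/(2j)!$. The $j$th factorial moment of $X$ is $\theta^j$, so Fubini's theorem gives $\mathbb ET(X)=A(\theta)$. The case $\theta=0$ is trivial, so assume $\theta>0$.

Let $Z$ be a complex Gaussian variable with density $\pi^{-1}e^{-|z|^2}$. If $A$ is a polynomial, then
\begin{equation}\label{eq:fock}
\Var T(X)=\sum_{j\ge1}\frac{\theta^jA^{(j)}(\theta)^2}{j!}=\mathbb E\big|A(\theta+\sqrt\theta Z)-A(\theta)\big|^2 .
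\end{equation}
The first equality is the Charlier expansion. It follows by comparing coefficients in $\mathbb E(1+\alpha)^X(1+\beta)^X=e^{\theta(\alpha+\beta+\alpha\beta)}$. The second uses $\mathbb EZ^j\overline Z^{\,l}=j!\,1\{j=l\}$.

Apply \eqref{eq:fock} to the Taylor polynomials of $A$, which are dominated at $\zeta\in\mathbb C$ by $\|h\|_\infty\cosh(\sigma\sqrt{|\zeta|})$. Fatou's lemma and dominated convergence show that the last expression in \eqref{eq:fock} bounds the variance for $A$ itself.

Put $s=\sqrt\theta$, and choose $w$ with $w^2=s^2+sZ$ and $\operatorname{Re}w\ge0$. Since $|w+s|\ge s$, we have $|w-s|\le|Z|$. Also
\[
s^2|Z|^2=|w^2-s^2|^2=(|w|^2-s^2)^2+4s^2(\operatorname{Im}w)^2,
\]
so $|\operatorname{Im}w|\le|Z|/2$. Applying \eqref{eq:bern} to $h'$ yields $|h(w)-h(s)|\le\|h'\|_\infty|Z|e^{\sigma|Z|/2}$. Hence
\[
\Var T(X)\le\|h'\|_\infty^2\int_0^\infty2v^3e^{\sigma v-v^2}dv\le C\|h'\|_\infty^2(1+\sigma)^3e^{\sigma^2/4}.\qedhere
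\]
\end{proof}

\section{Proof of Lemma~\ref{lm:prior}}

\begin{proof}
Put $y_j=\sqrt{a^2+j^2\pi^2}$ for $j\in\mathbb Z$. Every even $h\in\mathcal B_1$ satisfies
\begin{equation}\label{eq:interp}
h(0)=a\sinh a\sum_{j\in\mathbb Z}\frac{(-1)^j}{y_j^2}h(y_j).
\end{equation}
Indeed, $G(\zeta)=h(\sqrt{\zeta^2+a^2})$ is entire, bounded on $\mathbb R$ and of type at most one. By \eqref{eq:bern}, the integral of $G(\zeta)/\{(\zeta^2+a^2)\sin\zeta\}$ around the centered square of half-side $(J+\frac12)\pi$ tends to zero as $J\to\infty$. The residue at $j\pi$ is $(-1)^jh(y_j)/y_j^2$, and the residues at $\pm ia$ sum to $-h(0)/(a\sinh a)$. This proves \eqref{eq:interp}.

Fix an even Schwartz function $K\in\mathcal B_1$ with $0\le K\le1$ and $K(0)=1$. For example, square the Fourier transform of a smooth even probability density supported in $[-1/2,1/2]$. Writing $[y]$ for the unit mass at $y$, define
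\[
\Lambda=[0]-a\sinh a\sum_{j\in\mathbb Z}\frac{(-1)^jK(\delta y_j)}{y_j^2}\,[y_j].
\]
Applying \eqref{eq:interp} to $h(y)K(\delta y)$ shows that $\Lambda$ annihilates every even $h\in\mathcal B_{1-\delta}$, including the constants. Since $\sum_jy_j^{-2}=a^{-1}\coth a$, its total variation satisfies $2\le\|\Lambda\|\le1+\cosh a$.

Let $\nu_0$ and $\nu_1$ be the images of $2\Lambda_+/\|\Lambda\|$ and $2\Lambda_-/\|\Lambda\|$ under $y\mapsto y^2/\sigma^2$. They are probability measures with the stated support and the stated masses at zero. The moment bounds follow from $a\sinh a/y_j^2\le C/(1+j^2)$ for $a\le\tau_*$, the rapid decay of $K$, and $\sigma\ge1$.

The Laguerre polynomials $L_x$ are orthonormal for the weight $e^{-t}$ on $(0,\infty)$, and
\[
\sum_{x\ge0}\frac{e^{-\theta}\theta^x}{x!}L_x(t)=J_0(2\sqrt{t\theta}),
\]
where $J_0$ is the Bessel function \citep[Section 5.1]{szego}. Thus $Q_0(x)-Q_1(x)$ is the $x$th Laguerre coefficient of
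\[
\varphi(t)=\int J_0(2\sqrt{t\theta})\,d(\nu_0-\nu_1)(\theta).
\]
The function $y\mapsto J_0(2\sqrt t\,y/\sigma)$ is even, bounded by one, and belongs to $\mathcal B_{2\sqrt t/\sigma}$. So $|\varphi|\le2$, and $\varphi(t)=0$ for $t\le(1-\delta)^2\sigma^2/4$. Bessel's inequality now gives
\[
\sum_x\{Q_0(x)-Q_1(x)\}^2\le\int_0^\infty\varphi(t)^2e^{-t}dt\le4e^{-(1-\delta)^2\sigma^2/4}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
Fix $0<\delta\le\min(1/4,B-1)$. Constants may depend on $\delta$ and $B$, and all $o(\cdot)$ terms are uniform in $n$. In Steps 1--4, assume $\tau\ge\delta$. Then
\begin{equation}\label{eq:range}
n\ge\frac{ck^2}{\log k},\qquad\Psi(\tau)\ge\frac{D(\delta)}\tau\ge\frac{ck}{\sqrt{n\log k}} .
\end{equation}

\emph{Step 1: the upper bound.} Consider Algorithm~\ref{alg}. The probability that too few observations remain is at most $e^{-cn}=o(\Psi(\tau))$. We may therefore analyze the version with an unlimited sample. Clipping can only reduce its error.

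Let $\widetilde U=\sum_m\min(\widetilde p_m,s_m/\widehat r_m)$, where terms with $\widetilde p_m=0$ are zero. Since $p_m=\min(p_m,Br_m)$, we have $\|\widetilde p-p\|_1\le\|\widehat p-p\|_1+B\|\widehat r-r\|_1$. By \eqref{eq:stab} and \eqref{eq:range},
\[
\mathbb E|\widetilde U-U|\le C\sqrt{k/n}=o(\Psi(\tau)).
\]
Condition on $\widehat p$ and $\widehat r$. The $X_m$ are then independent $\Poi(n's_m)$ variables, and
\[
\min(\widetilde p_m,s_m/\widehat r_m)=\widetilde p_m\big\{1-F_{a_m}(\sigma\sqrt{n's_m})/a_m\big\}.
\]
Put $A=\sigma\sqrt{n'/B}$, so that $a_m\ge A\widetilde p_m$. Recall that $\Psi$ is decreasing and $\sum_m\widetilde p_m\le1$. By Lemmas~\ref{lm:approx} and \ref{lm:unbiased} and Jensen's inequality, the absolute bias for $\widetilde U$ is at most
\[
\sum_m\widetilde p_m\Psi(a_m)\le\frac1A\sum_mD(A\widetilde p_m)\le\Psi(A/k)\le\frac{\Psi(\tau)}{\sqrt{(1-\delta)(1-2\delta)}} .
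\]
The last step uses $A/k=\tau\sqrt{(1-\delta)(1-2\delta)}$ and the monotonicity of $D$. The conditional variance is at most
\[
C\sum_{m:\widetilde p_m>0}\frac{\widetilde p_m^2\sigma^2}{a_m^2}(1+\sigma)^3k^{1-\delta}
\le\frac{Ck^{2-\delta}(\log k)^{3/2}}n=o(\Psi(\tau)^2),
\]
because $\widetilde p_m^2\sigma^2/a_m^2=\widetilde p_m/(n'\widehat r_m)\le B/n'$. Consequently,
\begin{equation}\label{eq:upper}
\sup_{\mathbf q\in\mathcal Q_k}\mathbb E\Big\{|\widehat U-U|-\frac{\Psi(\tau)}{\sqrt{(1-\delta)(1-2\delta)}}\Big\}_+=o(\Psi(\tau)).
\end{equation}

\emph{Step 2: two priors on laws.} For the lower bound, reset the notation as follows:
\begin{gather*}
a=\min(\tau,\tau_*),\qquad\rho=\frac{1-\delta}{(1+\delta)^2},\qquad p=\frac{\rho a}{k\tau},\qquad f=\frac{(1+\delta)p}B,\\
n'=(1+\delta)n,\qquad\sigma^2=\frac{4(1+\delta)\log k}{(1-\delta)^2},\qquad W=k^{\delta/2}.
\end{gather*}
Take $\nu_0,\nu_1$ from Lemma~\ref{lm:prior}. Under prior $i\in\{0,1\}$, draw $\theta_1,\ldots,\theta_{k-1}$ independently from
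\[
(1-\delta)\nu_i+\delta\,\mathrm{Uniform}[0,2W].
\]
In arm 0, let $Y=0$, $p_m=p$ for $m<k$, and $p_k=1-(k-1)p$. In arm 1, give the cells $(m,0)$ and $(m,1)$ the weights $f$ and $\theta_m/n'$ for $m<k$. Give the cells $(k,0)$ and $(k,1)$ the weights $1-(k-1)f$ and $0$. Divide all these weights by their total $Z=1+\sum_m\theta_m/n'$.

By \eqref{eq:range}, $\mathbb E(Z-1)\le CkW/n\to0$. On the event $Z\le1+\delta$, we have $r_m\ge f/Z\ge p/B$ for $m<k$. Since $f\le p$, we also have $r_k\ge p_k/Z\ge p_k/B$. So $\mathbf q\in\mathcal Q_k$ with probability tending to one under both priors.

For $m<k$, we have $\mu_m=\theta_m/(n'f+\theta_m)$. Hence $\mu_m\ge p$ as soon as
\[
\theta_m\ge\frac{n'fp}{1-p}=\frac{(1+\delta)^2\rho^2a^2}{4(1-p)\log k}=\frac{a^2}{\sigma^2}\cdot\frac1{(1+\delta)(1-p)} .
\]
Because $p\le1/k$, every nonzero point in the support of $\nu_0$ or $\nu_1$ meets this condition for large $k$.

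Let $u_i$ be the mean of $U=\sum_{m<k}\min(p,\mu_m)$ under prior $i$. The uniform component contributes equally to both means. Since $\Psi(\tau)=(a/\tau)/(1+\cosh a)$,
\begin{equation}\label{eq:gap}
u_1-u_0=(1-\delta)(k-1)p\,\nu_0(\{0\})\ge2(1-\delta)\rho(1-1/k)\Psi(\tau).
\end{equation}
Under either prior, the standard deviation of $U$ is at most $p\sqrt k=o(\Psi(\tau))$.

\emph{Step 3: the priors cannot be distinguished.} Give the statistician $\Poi(n'Z)$ observations from arm 1. With probability tending to one, there are at least $n$, and a procedure can be applied to the first $n$ of them. The cell counts are sufficient and independent. Only the counts of $(m,1)$, $m<k$, have a law that depends on the prior.

Each of these counts has law $P_i=(1-\delta)Q_i+\delta Q$, where
\[
Q(x)=\frac{P\{\Poi(2W)>x\}}{2W}\ge\frac1{4W}\qquad\text{for }x\le W\text{ and large }k.
\]
Lemma~\ref{lm:prior} therefore gives
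\begin{align*}
\sum_x\big\{\sqrt{P_0(x)}-\sqrt{P_1(x)}\big\}^2
&\le\frac{4W}\delta\sum_x\{Q_0(x)-Q_1(x)\}^2+\sum_{x>W}\{Q_0(x)+Q_1(x)\}\\
&\le\frac{16}\delta k^{-1-\delta/2}+C_jW^{-j}.
\end{align*}
Here $j$ is any fixed integer, and the last term comes from the moment bounds and Markov's inequality. Taking $j>2/\delta$ makes the right side $o(1/k)$. Squared Hellinger distance is subadditive over products. So the total variation distance between the two marginal laws of the whole data set tends to zero.

\emph{Step 4: the lower bounds.} Let an estimator have maximal risk $R$ on $\mathcal Q_k$. Let $U^\circ$ be its projection onto $[u_0,u_1]$, with $U^\circ=u_0$ if there are fewer than $n$ observations. Write $\mathbb E_i$ for expectation over prior $i$ and the data. The event that $\mathbf q\notin\mathcal Q_k$ or that the sample is too small has probability $o(1)$. Hence
\[
\mathbb E_i|U^\circ-u_i|\le R+p\sqrt k+o(u_1-u_0).
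\]
On the other hand, Step 3 gives
\[
\mathbb E_0(U^\circ-u_0)+\mathbb E_1(u_1-U^\circ)\ge\{1-o(1)\}(u_1-u_0).
\]
By \eqref{eq:gap}, it follows that $R\ge\{(1-\delta)\rho-o(1)\}\Psi(\tau)$.

Now consider an interval of length at most $2(1-\varepsilon)\Psi(\tau)$, and take $\delta$ so small that $(1-\delta)\rho>1-\varepsilon/2$. For large $k$, the interval cannot come within $\varepsilon\Psi(\tau)/4$ of both $u_0$ and $u_1$. By Step 3 and the concentration of $U$, its average coverages under the two priors sum to at most $1+o(1)$. So its coverage is at most $1/2+o(1)$ at some law in $\mathcal Q_k$.

\emph{Step 5: small $\tau$ and conclusion.} If $\tau<\delta$, the estimator $1/2$ has error at most $1/2\le\cosh^2(\delta/2)\Psi(\tau)$. For the lower bounds in this range, let $n_\delta$ be the least sample size for which $\tau\ge\delta$. A procedure based on $n$ observations can be applied to $n_\delta$ observations by discarding the rest. So Step 4 applies with $\Psi(\delta+o(1))$ in place of $\Psi(\tau)$, and $\Psi(\delta)\ge\Psi(\tau)/\cosh^2(\delta/2)$.

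Since $\delta$ can be arbitrarily small, this proves part 3 and the lower bound in part 1. Letting $\delta$ decrease to zero sufficiently slowly with $k$ in \eqref{eq:upper} gives the estimator in part 2, and hence the upper bound in part 1. The coverage statement in part 2 follows from Markov's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:fid}}

\begin{proof}
Expectations are over both the data and the fiducial draw. Sums over $m$ are restricted to $p_m>0$, and all bounds are uniform on $\mathcal Q_k$. We first show that $u^*$ concentrates around a constant, and then compute the distance from that constant to $U$.

\emph{Step 1: reduction to independent terms.} Given the data, $V^*_{emy}$ is Beta$(n_{emy},n+1-n_{emy})$. Its first two moments give $\mathbb E(V^*_{emy}-q_{emy})^2\le2q_{emy}/n$. Every $\mathbf q'\in\mathcal S$ satisfies $\|\mathbf q'-\mathbf q\|_1\le2\sum_{e,m,y}|V^*_{emy}-q_{emy}|$. By \eqref{eq:stab}, replacing $p',r'$ by $p,r$ therefore changes $u^*$ by $O(\sqrt{k/n})$ in $L^1$.

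Next, $s'_m=V^*_{1m1}+d_m$ with $d_m\ge0$ and $\sum_md_m\le V_1^*$. Dropping the $d_m$ costs at most
\[
\sum_m\min(p_m,d_m/r_m)\le\sum_m\sqrt{Bd_m}\le\sqrt{BkV_1^*},
\]
whose expectation is $O(\sqrt{k/n})$.

Extend the sample from arm 1 to an infinite sequence, and let $\xi_0,\xi_1,\ldots$ be independent unit exponentials. We may write $V^*_{1m1}=G_{m,n}/\sum_{i=0}^n\xi_i$, where
\[
G_{m,j}=\sum_{i=1}^j\xi_i1\{M_i=m,Y_i=1\}.
\]
By \eqref{eq:scale}, replacing the denominator by $n$ costs $O(n^{-1/2})$. So $\mathbb E|u^*-A_n|\le C\sqrt{k/n}$, where $A_j=\sum_m\min\{p_m,G_{m,j}/(nr_m)\}$.

The sequence $A_j$ is nondecreasing, starts at zero and is at most one. Its mean is concave in $j$, since the gain from a new observation decreases as the $G_{m,j}$ grow. Thus $\mathbb E|A_j-A_n|\le|j-n|/n$. For an independent $N\sim\Poi(n)$, this gives $\mathbb E|A_N-A_n|\le n^{-1/2}$.

\emph{Step 2: concentration.} Let $\Gamma_\theta$ be a sum of a $\Poi(\theta)$ number of unit exponentials. It has mean $\theta$ and variance $2\theta$, and it is stochastically increasing in $\theta$. Put $\theta_m=ns_m$ and $\lambda_m=nr_mp_m$. Then $A_N$ is a sum of independent terms distributed as $\min(\lambda_m,\Gamma_{\theta_m})/(nr_m)$.

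We have $\Var\min(\lambda,\Gamma_\theta)\le2\lambda$. For $\theta\le\lambda$, bound this variance by $\Var\Gamma_\theta$. For $\theta>\lambda$, bound it by $\mathbb E(\lambda-\Gamma_\lambda)^2$. Hence $\Var A_N\le2Bk/n$, and
\begin{equation}\label{eq:conc}
\mathbb E|u^*-\mathbb EA_N|\le C\sqrt{k/n}=o(H(x)).
\end{equation}
The last equality uses $H(x)\asymp\min(1,k/\sqrt n)$, $k\to\infty$ and $n/k\to\infty$. By Markov's inequality given the data, \eqref{eq:conc} also holds for any fixed quantile of $u^*$, with a constant depending on its level.

\emph{Step 3: the bias.} The difference $\min(\lambda,\theta)-\mathbb E\min(\lambda,\Gamma_\theta)$ equals $\mathbb E(\Gamma_\theta-\lambda)_+$ for $\theta\le\lambda$, and $\mathbb E(\lambda-\Gamma_\theta)_+$ for $\theta\ge\lambda$. It is therefore nonnegative and largest at $\theta=\lambda$.

Let $N_1,N_2$ be independent $\Poi(\lambda)$ variables. Regard $\Gamma_\lambda$ as the time of the $N_2$th arrival of a unit-rate Poisson process that has $N_1$ arrivals by time $\lambda$. Counting the arrivals in $(\Gamma_\lambda,\lambda]$ gives
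\[
\mathbb E(\lambda-\Gamma_\lambda)_+=\mathbb E(N_1-N_2)_+=\lambda P(N_1-N_2\in\{0,1\})=\lambda H(\sqrt\lambda).
\]
The second equality uses $\mathbb EN_1g(N_1)=\lambda\mathbb Eg(N_1+1)$ and the same identity for $N_2$. For the third, Fourier inversion expresses the probability as $\pi^{-1}\int_0^\pi e^{-2\lambda(1-\cos t)}(1+\cos t)\,dt$, and $v=\sin(t/2)$ gives \eqref{eq:H}.

Integration by parts shows that
\[
zH(z)=\frac4\pi\int_0^1\Big(\int_0^{zv}e^{-4w^2}dw\Big)\frac{v\,dv}{\sqrt{1-v^2}},
\]
so $zH(z)$ is concave and increasing. Since $H$ is decreasing and $\lambda_m\ge np_m^2/B$, Jensen's inequality yields
\[
0\le U-\mathbb EA_N\le\sum_mp_mH\big(p_m\sqrt{n/B}\big)\le H(x).
\]
Together with \eqref{eq:conc}, this is the upper bound in part 1.

Finally, take $p_m=\mu_m=1/(k-1)$ and $r_m=p_m/B$ for $m<k$, with $p_k=0$ and $r_k=1-1/B$. Then $U=1$, and Proposition~\ref{prop} supplies a population with $\psi=1$. Here $\theta_m=\lambda_m$ for all $m<k$, so
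\[
U-\mathbb EA_N=H\big(xk/(k-1)\big)=\{1+o(1)\}H(x).
\]
With \eqref{eq:conc}, this proves part 2 and the lower bound in part 1.
\end{proof}

\end{document}
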